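# The Exact Cost of Finitization in Online Conformal Prediction for Panel Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately long-run coverage can be controlled in a partially observed panel when no threshold may exceed the largest peer score. Tu and Giesecke (2026) assume that the target exceeds this score with conditional probability at most $\beta=\alpha-\zeta$, and their coverage bound pays a term $1/(8\zeta)$ for the restriction. We determine what any procedure must pay. Under full feedback, we characterize all attainable two-sided bounds on expected miscoverage, exactly and at every horizon. The optimal constant is the mean maximum of a random walk, and it equals $\beta(1-\alpha)/(2\zeta)$ when $1/\alpha$ is an integer. The proof shows that a limit on overcoverage in expectation costs as much as the same limit on every path. Under intermittent feedback, the constant remains sharp as the margin $\zeta$ shrinks, and their method attains it to first order. At zero margin the optimal rate slows from $1/T$ to $1/\sqrt T$. We also find the optimal dependence on feedback delay.

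## 1 Introduction

Adaptive conformal inference (Gibbs and Candès, 2021) recovers from a run of misses by issuing the whole real line. Panel data offer a finite substitute, because the outcomes of peer units are seen before that of the target. The W-TQA method of Tu and Giesecke (2026), cited below as [TG], never uses a threshold above the largest peer score. They call this *finitization*.

The resulting fallback set can miss. Suppose it does so with conditional probability at most $\beta=\alpha-\zeta$, and that target outcomes are revealed at random with probability $p$. Theorem 5.9 of [TG] gives, for step size $\gamma$ and every $T$,

$$
-\frac{a}{pT}\le\frac1T\sum_{t=1}^T\mathbb P(Y_{N+1,t}\notin C_t)-\alpha\le\frac{b}{pT},\tag{1}
$$

with $a+b=1/\gamma+1+1/(8\zeta)$. The last term diverges as the margin closes. We ask whether a better procedure could avoid it.

A lower bound meets two obstacles. First, (1) constrains only expectations, so excess misses on one path can be offset on another. Indeed, zero error is attainable on any single known panel. Without finitization it is attainable on all panels, by randomizing between $\varnothing$ and $\mathbb R$. Second, a hard panel cannot influence which rounds are revealed, although the procedure may react to them.

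We overcome the first obstacle by splitting the random walk of fallback misses at its minimum. Conditioning on the location of the minimum makes earlier misses less likely. The conditioned past is therefore another admissible panel, to which the guarantee must apply. We overcome the second by splitting in the clock of revealed rounds and evaluating the guarantee slightly early. This gives three results.

**Exact frontier.** Some finitized procedure satisfies (1) for all $p$ and $T$ if and only if $a+b\ge w$, where $w$ is the mean maximum of the walk. This follows from a characterization of all time-varying guarantees under full feedback.

**Intermittent feedback.** Tailoring the procedure to a known $p$ gains nothing to first order as $\zeta\to0$. W-TQA is first-order optimal, including at $\zeta=0$. A change of its initial level removes average undercoverage at every horizon.

**Delay.** With delay $D$, the optimal cumulative error has order $\beta/(p\zeta)+\beta D$. The delay term in [TG] is $D/p$.

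## 2 Related Work

**Limits of online conformal prediction.** Gui, Barber and Ma (2026) find the cost in training-conditional coverage of a pathwise long-run constraint. Liu (2026) finds the cost in set size of a hard miss quota. Both may issue a set that never misses. Our constraint is only in expectation, and no such set is available. Gui et al. also force empty sets at a barrier. Liu conditions Bernoulli paths to construct a controller, whereas we condition them to construct hard data.

**Bounded sets and delayed feedback.** Fang (2026) shows that bounded sets cannot give time-uniform per-round validity under unrestricted shifts. El Halabi and Brandt (2026) give upper bounds for delayed adaptive conformal inference. The closest work is [TG], whose Lemma B.13 compares the level of W-TQA with a reflected random walk. Our upper bounds build on that comparison. We know of no earlier lower bound under their assumptions.

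**Queues and random walks.** The recursion we use is due to Lindley (1952). Its pathwise minimality and the splitting of a walk at its minimum are classical (Asmussen, 2003). Lemma A.2 is a one-coordinate case of the inequality of Harris (1960). The new step is to combine these facts into a lower bound for constraints in expectation. An inverse-margin cost also occurs for linear Bernoulli factories (Huber, 2016), which suggested Proposition 5.7.

## 3 Problem Formulation

**Observations.** We use the model of [TG]. At round $t$, the procedure sees $N$ peer pairs $(X_{k,t},Y_{k,t})$ and the target covariate $X_{N+1,t}$, and issues a set $C_t$. It then sees $R_t\in\{0,1\}$, together with $Y_{N+1,t}$ if $R_t=1$. Let $\mathcal F_t^+$ be generated by everything observed up to this point. Let $\mathcal H_t$ be generated by $\mathcal F_{t-1}^+$ and all $N+1$ pairs of round $t$.

**Finitization.** Fix a score $\hat s$ that is not constant in the response, and write $\hat s_{k,t}=\hat s(X_{k,t},Y_{k,t})$. The *fallback set* is $\{y:\hat s(X_{N+1,t},y)\le\max_{k\le N}\hat s_{k,t}\}$. A procedure is *finitized* if $C_t$ is always contained in it. Define

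$$
\ell_t=\mathbf 1\{Y_{N+1,t}\notin C_t\},\qquad m_t=\mathbf 1\Big\{\hat s_{N+1,t}>\max_{k\le N}\hat s_{k,t}\Big\}.
$$

Finitization gives $\ell_t\ge m_t$. Procedures may know all parameters and may use a random seed independent of the panel.

**Panels.** Fix $0<\beta\le\alpha<1$ and $p\in(0,1]$, and put $\zeta=\alpha-\beta$. The class $\mathcal P(\beta,p)$ consists of the panel laws with

$$
\mathbb P(m_t=1\mid\mathcal F_{t-1}^+)\le\beta,\qquad \mathbb P(R_t=1\mid\mathcal H_t)=p\qquad\text{for all }t.
$$

These are Assumptions 5.6 and 5.8 of [TG], with $\zeta=0$ now allowed.

Our lower bounds use only *binary panels*. Choose $x_0,y_0,y_1$ with $\hat s(x_0,y_0)<\hat s(x_0,y_1)$. All covariates equal $x_0$, all peer responses equal $y_0$, and the target response is $y_{m_t}$. The *reference panel* is the binary panel with i.i.d. Bernoulli$(\beta)$ variables $m_t$, independent of the reveals. Binary panels in $\mathcal P(\beta,p)$ have swap discrepancies at most $\beta$, so they also satisfy the similarity condition [TG, Assumption 5.3] with $\phi_t\equiv\beta$.

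**Coverage goal.** Let

$$
L_T=\sum_{t=1}^T(\ell_t-\alpha),\qquad e_T=\mathbb E L_T .
$$

The middle term of (1) is $e_T/T$. For $T\le\infty$, let $V_T$ be the infimum of $a+b$ over those $a,b\ge0$ for which some finitized procedure has $-a\le e_t\le b$ at all rounds $t\le T$ on all of $\mathcal P(\beta,p)$.

**The comparison walk.** Let $\xi_1,\xi_2,\dots$ be i.i.d. Bernoulli$(\beta)$, and set

$$
S_n=\sum_{i=1}^n(\xi_i-\alpha),\qquad M_n=\max_{0\le j\le n}S_j,\qquad w_n=\mathbb EM_n,\qquad w=\lim_n w_n .
$$

For $\zeta>0$, let $\theta$ be the positive root of $\mathbb Ee^{\theta(\xi_1-\alpha)}=1$.

## 4 The Reflection Algorithm

A *barrier* is a nonnegative sequence $\mathbf a=(a_n)_{n\ge0}$ with $a_0=0$ and $a_{n-1}\le a_n+1-\alpha$. It specifies how much cumulative overcoverage is allowed.

> **Algorithm 1 (Reflection).** Start with $K=0$ and $n=0$. At each round $t$:
>
> 1. Set $u_t=(\alpha-a_{n+1}-K)^+$.
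> 2. Issue $\varnothing$ with probability $u_t$, and the fallback set otherwise.
> 3. If $R_t=1$, set $K\leftarrow\max\{K+m_t-\alpha,\,-a_{n+1}\}$ and $n\leftarrow n+1$.

Since $K\ge-a_n$ throughout, $u_t\le1$. The algorithm uses neither $\beta$ nor $p$. It serves to identify the limit on coverage accuracy and makes no attempt to keep sets informative. Proposition 5.6 shows how close W-TQA comes to the same limit.

## 5 Theoretical Guarantees

We treat full, intermittent and delayed feedback in turn. Appendix A contains the proofs.

### 5.1 Full feedback

For a barrier $\mathbf a$, define

$$
B_T(\mathbf a)=\mathbb E\max_{0\le j\le T}(S_T-S_j-a_j).
$$

**Theorem 5.1.** *Let $p=1$ and let $\mathbf a$ be a barrier.*

*(i) If a finitized procedure has $e_t\ge-a_t$ for all $t\le T$ on all of $\mathcal P(\beta,1)$, then $e_T\ge B_T(\mathbf a)$ on the reference panel.*

*(ii) Algorithm 1 has $-a_T\le e_T\le B_T(\mathbf a)$ for all $T$ on all of $\mathcal P(\beta,1)$.*

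Thus a guarantee $-a_T\le e_T\le b_T$ for all $T$ is attainable exactly when $b_T\ge B_T(\mathbf a)$ for all $T$. One procedure is optimal at every horizon simultaneously.

The slope condition on barriers loses no generality. Since $e_t\le e_{t-1}+1-\alpha$, any nonnegative allowance $a_t$ is equivalent to $\inf_{r\ge t}\{a_r+(1-\alpha)(r-t)\}$.

Constant barriers give the best possible constants in (1).

**Corollary 5.2.** *Let $\zeta>0$ and $a,b\ge0$. Some finitized procedure satisfies (1) for all $p$, all $T$ and all panels in $\mathcal P(\beta,p)$ if and only if $a+b\ge w$. The condition is necessary already for $p=1$. Moreover,*

$$
\frac{\beta(1-\alpha)}{2\zeta}\le w\le\frac{\beta(1-\beta)}{2\zeta},\tag{2}
$$

*with equality on the left when $1/\alpha$ is an integer.*

The divergence in $\zeta$ is therefore unavoidable. The coefficient $1/8$ is asymptotically correct only for $\alpha=1/2$. The table compares the two constants at $\alpha=0.1$. Its first column is the order of fallback miss frequency reported for the real panels of [TG].

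| $\beta$ | 0.002 | 0.05 | 0.099 |
|---|---|---|---|
| $1/(8\zeta)$ | 1.28 | 2.5 | 125 |
| $w$ | 0.0092 | 0.45 | 44.55 |

The cost comes from requiring accuracy at all horizons. Write $r_n=\mathbb ES_n^+/n$.

**Corollary 5.3.** *Let $p=1$. Among finitized procedures with $e_T\ge0$ on every panel, the smallest worst-case value of $e_T/T$ is $r_T\le e^{-2\zeta^2T}$. Among those with $e_t\ge0$ for all $t\le T$ on every panel, the smallest worst-case value of $e_T$ is $r_1+\dots+r_T$.*

The same argument constrains realized miscoverage.

**Proposition 5.4.** *Let $p=1$, $\zeta>0$ and $a\ge0$. Suppose a finitized procedure has $\mathbb P(L_t\ge-a)\ge1/2$ for all $t$ on all of $\mathcal P(\beta,1)$. Then on the reference panel, for every $x\ge0$,*

$$
\liminf_{T\to\infty}\mathbb P(L_T>x-a)\ge\tfrac12e^{-\theta(x+1)} .
$$

In an upper bound that holds with probability $1-\delta$, the coefficient of $\log(1/\delta)$ must therefore be at least $1/\theta$.

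### 5.2 Intermittent feedback

Corollary 5.2 leaves open whether a procedure designed for one $p<1$ can do better. The next result limits the possible gain.

**Theorem 5.5.** *Let $n=\lfloor pT\rfloor\ge1$ and $\nu=\min\{n,\zeta^{-2}\}$. For an absolute constant $C$,*

$$
w_n-C\nu^{1/4}\log(e\nu)\le pV_T\le w_n+1 .
$$

*Consequently, for fixed $\alpha$ and uniformly in $p$, we have $V_T\sim w_n/p$ as $\nu\to\infty$. In particular,*

$$
V_\infty\sim\frac{\alpha(1-\alpha)}{2p\zeta}\quad(\zeta\to0),\qquad
V_T\sim\sqrt{\frac{2\alpha(1-\alpha)T}{\pi p}}\quad(\zeta=0,\ pT\to\infty).
$$

At zero margin, long-run coverage remains possible, but the rate $1/T$ does not.

We now return to W-TQA. Its level starts at $\alpha_0$, which is $\alpha$ in [TG], and changes by $\gamma(\alpha-\ell_t)$ on each revealed round. It issues the fallback set at negative levels and $\varnothing$ at levels of at least one [TG, Lemma B.1]. We use only these properties.

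**Proposition 5.6.** *Run W-TQA from $\alpha_0\le1$ on a panel in $\mathcal P(\beta,p)$ with $\zeta>0$. For all $T$,*

$$
-\frac{1-\alpha_0}{\gamma}-\alpha\le pe_T\le\Big(\frac{\alpha_0}{\gamma}+1-\alpha+w\Big)^+.\tag{3}
$$

*If $\alpha_0\ge0$, then for each $T$, with probability at least $1-\delta$,*

$$
\sum_{t\le T}R_t(\ell_t-\alpha)\le\frac{\alpha_0}{\gamma}+1-\alpha+\frac{\log(1/\delta)}{\theta}.
$$

*For $\alpha_0\ge0$, (3) also holds with $w_{\lfloor pT\rfloor}+1$ in place of $w$, even when $\zeta=0$.*

W-TQA is thus within $1/\gamma+1$ of the frontier in Corollary 5.2, and it has the optimal tail exponent. It attains $V_T$ to first order whenever $\nu\to\infty$ and $\gamma\sqrt\nu\to\infty$. Starting it at $\alpha_0=-\gamma(w+1-\alpha)$ gives average coverage at least $1-\alpha$ at every horizon.

The exact lower bounds use serially dependent panels. The order $1/(p\zeta)$ does not need them.

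**Proposition 5.7.** *There are $c,\zeta_0>0$, depending only on $\alpha$, such that the following holds for $0<\zeta\le\zeta_0$ and $a,b\ge0$. If a finitized procedure has $-a\le e_T\le b$ for all $T$ on every panel in $\mathcal P(\beta,p)$ with i.i.d. rounds, then $a+b\ge c/(p\zeta)$.*

### 5.3 Delayed feedback

Let $V_\infty^D$ be defined as $V_\infty$, except that the feedback of round $t$ is first available at round $t+D$. Shorter variable delays reduce to this case by holding each response.

**Theorem 5.8.** *Let $0<\beta<\alpha\le1/4$. For an absolute constant $c>0$ and all $p\in(0,1]$ and $D\ge1$,*

$$
c\Big(\frac{\beta}{p\zeta}+\beta D\Big)\le V_\infty^D\le\frac{\beta}{2p\zeta}+\beta D .
$$

Proposition B.15 of [TG] gives $(1/\gamma+D+1/(8\zeta))/p$. The optimal delay term is smaller by a factor of order $\beta p$. When $p$ is known, the costs of delay and of missing feedback add rather than multiply. We have not determined the sharp constant under delay, or the exact value of $V_\infty$ for fixed $\zeta$ and $p<1$.

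## A Proofs

**Conventions.** Write $n_t=R_1+\dots+R_t$, and let $m_{(i)}$ be the value of $m_t$ on the $i$-th revealed round. Since $\ell_t$ is determined by $\mathcal H_t$ and the seed,

$$
pe_T=\mathbb E\sum_{t\le T}R_t(\ell_t-\alpha).\tag{4}
$$

Besides Hoeffding's inequality, we use three published results.

- The Kac–Spitzer identity: $w_n=r_1+\dots+r_n$ (Spitzer, 1956).
- A walk with i.i.d. increments of mean $-\zeta<0$ and variance $v$ has expected supremum at most $v/(2\zeta)$ (Kingman, 1962).
- For independent centered variables bounded by one, with total variance at most $v$, some partial sum exceeds $d$ in absolute value with probability at most $2\exp\{-d^2/(2v+2d/3)\}$ (Freedman, 1975).

### A.1 Three lemmas

The first lemma shows that the reference panel is extremal for monotone functions.

**Lemma A.1.** *Let $z_t=R_tm_t$, and let $f$ be a function of $(R_t,z_t)_{t\le T}$ that is nondecreasing in each $z_t$. Over $\mathcal P(\beta,p)$, the reference panel maximizes $\mathbb Ef$.*

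*Proof.* Let $f_t$ be $f$ with the pairs after round $t$ integrated under the reference law. It is again monotone. Given $\mathcal F_{t-1}^+$, the pair $(R_t,z_t)$ equals $(0,0)$, $(1,0)$, $(1,1)$ with probabilities $1-p$, $p(1-q_t)$, $pq_t$, for some $q_t\le\beta$. Hence $\mathbb E[f_t\mid\mathcal F_{t-1}^+]\le f_{t-1}$, and $\mathbb Ef\le f_0$. ∎

The second supplies the hard panels. An event is *decreasing* if it is preserved when any $\xi_i$ is changed from one to zero.

**Lemma A.2.** *Let $(R_t)$ be i.i.d. Bernoulli$(p)$ and independent of $\xi$. Let $c_t\in\{0,1\}$ be a function of $R_1,\dots,R_{t-1}$. Consider the binary panel with*

$$
m_t=c_t\,\xi_{n_{t-1}+1}.\tag{5}
$$

*If $A$ is a decreasing event of finitely many $\xi_i$ and $\mathbb P(A)>0$, then the law of this panel given $A$ belongs to $\mathcal P(\beta,p)$.*

*Proof.* Put $h_s=\mathbb P(A\mid\xi_1,\dots,\xi_{i-1},\xi_i=s)$. Independence and monotonicity give $h_1\le h_0$. Hence

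$$
\mathbb P(\xi_i=1\mid\xi_1,\dots,\xi_{i-1},A)=\frac{\beta h_1}{\beta h_1+(1-\beta)h_0}\le\beta .
$$

Given $A$, the reveals are still i.i.d. and independent of $\xi$. The field $\mathcal F_{t-1}^+$ is contained in that generated by $R_1,\dots,R_{t-1}$ and $\xi_1,\dots,\xi_{n_{t-1}}$. The display and the tower property therefore give the first condition of $\mathcal P(\beta,p)$. The second holds because $\mathcal H_t\subseteq\sigma(\xi,R_1,\dots,R_{t-1})$. ∎

The third collects properties of the walk. Parts (a) to (c) are standard.

**Lemma A.3.** *(a) $r_i\le e^{-2i\zeta^2}$ and $\mathbb Ew_{n_T}\le w_{\lfloor pT\rfloor}+1$. If $\zeta>0$, then also:*

*(b) $e^{-\theta(x+1)}\le\mathbb P(M_\infty>x)\le e^{-\theta x}$ for $x\ge0$;*

*(c) the bounds (2) hold, with the stated case of equality;*

*(d) if $a_j=a\ge0$ for all $j\ge1$, then $w_n-a\le B_n(\mathbf a)\le(w-a)^+$.*

*Proof.* (a) We have $r_i\le\mathbb P(S_i>0)\le e^{-2i\zeta^2}$. Since $S_{i+1}/(i+1)=\mathbb E[S_i/i\mid S_{i+1}]$, Jensen's inequality gives $r_{i+1}\le r_i$. So $w_n$ is concave, with increments in $[0,1]$. Apply Jensen's inequality again, with $\mathbb En_T=pT$.

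(b) Stop the martingale $e^{\theta S_n}$ at the first time $\kappa$ with $S_\kappa>x$. The stopped process is bounded and $S_n\to-\infty$, so $1=\mathbb E[e^{\theta S_\kappa};\kappa<\infty]$. Now use $x<S_\kappa\le x+1$.

(c) Let $M=M_\infty$ and let $\xi'$ be an independent Bernoulli$(\beta)$ variable. Then $(M+\xi'-\alpha)^+$ has the law of $M$. Put $I=(M+\xi'-\alpha)^-\in[0,\alpha]$. Comparing first and second moments, which are finite by (b), gives

$$
\mathbb EI=\zeta,\qquad 2\zeta w=\beta(1-\beta)+\zeta^2-\mathbb EI^2 .
$$

The inequalities $\zeta^2\le\mathbb EI^2\le\alpha\zeta$ yield (2). If $1/\alpha$ is an integer, then $M\in\alpha\mathbb Z$. In that case $I\in\{0,\alpha\}$ and $\mathbb EI^2=\alpha\zeta$.

(d) Let $W_n=(W_{n-1}+\xi_n-\alpha)^+$, and put $g_n(x)=\mathbb E[W_n\mid W_0=x]$. Unrolling the recursion gives

$$
W_n=\max\Big\{W_0+S_n,\ \max_{1\le j\le n}(S_n-S_j)\Big\}.
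$$

So $B_n(\mathbf a)=g_n(a)-a$, and $g_n$ is nondecreasing, convex and 1-Lipschitz. Time reversal gives $g_n(0)=w_n$, which proves the lower bound. The law of $M$ is stationary for the recursion, so $g_n(w)\le\mathbb Eg_n(M)=w$. Hence $g_n(a)\le\max\{a,w\}$. ∎

### A.2 Full feedback

**Proof of Theorem 5.1.** (i) Work on the reference panel, with $m_t=\xi_t$. Let $\tau$ be the last minimizer of $S_j+a_j$ over $0\le j\le T$. Then $\{\tau=j\}=A_j\cap A_j'$, where

$$
\begin{aligned}
A_j&=\{S_j-S_i\le a_i-a_j\text{ for all }i\le j\},\\
A_j'&=\{S_i-S_j>a_j-a_i\text{ for all }j<i\le T\}.
\end{aligned}
$$

The event $A_j$ is decreasing and depends only on $\xi_1,\dots,\xi_j$. The event $A_j'$ depends only on later variables.

The variable $L_j$ is a function of the seed and $\xi_1,\dots,\xi_j$. Whenever $\mathbb P(\tau=j)>0$, it follows that

$$
\mathbb E[L_j\mid\tau=j]=\mathbb E[L_j\mid A_j]\ge-a_j .
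$$

The inequality is the assumed guarantee, applied to the panel conditioned on $A_j$. That panel is admissible by Lemma A.2.

Finitization gives $L_T\ge L_\tau+S_T-S_\tau$. Taking expectations,

$$
e_T\ge\mathbb E[S_T-S_\tau-a_\tau]=B_T(\mathbf a).
$$

(ii) We allow any $p$. On a revealed round, $K$ changes by $m_t+(1-m_t)u_t-\alpha$. For $m_t=0$ this follows from the definition of $u_t$. For $m_t=1$ it follows from $K+1-\alpha\ge-a_n+1-\alpha\ge-a_{n+1}$.

This change is the mean of $\ell_t-\alpha$ over the seed. By (4), $pe_T=\mathbb EK_T$, where $K_T$ is the value of $K$ after round $T$. Unrolling the recursion,

$$
K_T=\max_{0\le j\le n_T}\Big\{\sum_{j<i\le n_T}(m_{(i)}-\alpha)-a_j\Big\}.
$$

This is at least $-a_{n_T}$ and is nondecreasing in each $z_t$. Lemma A.1 gives

$$
-\mathbb Ea_{n_T}\le pe_T\le\mathbb EB_{n_T}(\mathbf a).\tag{6}
$$

For $p=1$ we have $n_T=T$. ∎

**Proof of Corollary 5.2.** Take $a_j=a$ for $j\ge1$. Theorem 5.1(i) and Lemma A.3(d) force $b\ge w_T-a$ for every $T$. Conversely, if $a+b\ge w$, then (6) and Lemma A.3(d) give $-a\le pe_T\le b$. The bounds (2) are Lemma A.3(c). ∎

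**Proof of Corollary 5.3.** The condition $e_T\ge0$ implies $e_t\ge-(1-\alpha)(T-t)$ for $t\le T$. Use the barrier $a_t=(1-\alpha)(T-t)^+$ for $t\ge1$. In $B_T$, the term $j=0$ is $S_T$, the term $j=T$ is zero, and all others are nonpositive. So $B_T=\mathbb ES_T^+$. For the second claim use the zero barrier, for which $B_T=w_T=r_1+\dots+r_T$. Theorem 5.1 gives both values. ∎

**Proof of Proposition 5.4.** Define $\tau$ as above, with the zero barrier. Given $\tau=j$, the variables $L_j$ and $S_T-S_j$ are independent. Lemma A.2 gives $\mathbb P(L_j\ge-a\mid\tau=j)\ge1/2$. Since $S_T-S_\tau$ has the law of $M_T$,

$$
\mathbb P(L_T>x-a)\ge\tfrac12\,\mathbb P(M_T>x).
$$

Let $T\to\infty$ and apply Lemma A.3(b). ∎

### A.3 Intermittent feedback

**Proof of Theorem 5.5.** The upper bound follows from (6) with the zero barrier and Lemma A.3(a). For the lower bound we may assume $n\ge2$. Suppose $-a\le e_t\le b$ for all $t\le T$ on all panels. Fix an integer $2\le k\le n$, and put

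$$
T'=\lceil k/p\rceil\le T,\qquad d=\lceil5\sqrt{k\log k}\,\rceil .
$$

*Splitting the walk.* Use the panel (5) with $c_t=\mathbf 1\{n_{t-1}+1\le pt+d\}$. Let $\tau$ be the last minimizer of $S_j$ over $0\le j\le k$, and write $\{\tau=j\}=A_j\cap A_j'$ as before. Define the deterministic rounds

$$
t(j)=\lfloor(j-d)^+/p\rfloor\le T' .
$$

For $1\le t\le t(j)$ we have $pt+d\le j$. So $L_{t(j)}$ depends on $\xi$ only through $\xi_1,\dots,\xi_j$. By Lemma A.2,

$$
\mathbb E[L_{t(j)}\mid\tau=j]=\mathbb E[L_{t(j)}\mid A_j]\ge-a .
$$

Finitization now gives

$$
a+b\ge\mathbb E\sum_{t(\tau)<t\le T'}(m_t-\alpha)=\frac{\mathbb EZ}{p},\qquad Z:=\sum_{t(\tau)<t\le T'}R_t(m_t-\alpha).
$$

The equality holds because $R_t$ is independent of $(\tau,m_t)$.

*Comparing the two clocks.* Let $G$ be the event that $|n_t-pt|\le d$ for all $t\le T'$. Since $k\le pT'\le k+1$, Freedman's inequality gives $\mathbb P(G^c)\le2k^{-3}\le k^{-2}$.

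On $G$, every revealed round up to $T'$ has $c_t=1$, so $Z=S_{n_{T'}}-S_{n_{t(\tau)}}$. Also $|n_{T'}-k|\le d+1$ and $|n_{t(\tau)}-\tau|\le2d+1$. Define

$$
\omega=\max\{|S_i-S_j|:0\le j\le k,\ i\ge0,\ |i-j|\le3d\}.
$$

Then $Z\ge S_k-S_\tau-2\omega$ on $G$. On $G^c$, we have $Z\ge-n_{T'}\ge S_k-S_\tau-k-n_{T'}$. Hence

$$
\mathbb EZ\ge w_k-2\mathbb E\omega-\mathbb E[k+n_{T'};G^c].
$$

By Cauchy–Schwarz, the last term is bounded by an absolute constant. The maximum $\omega$ involves at most $(k+1)(6d+1)$ sums, each of at most $3d$ increments. Hoeffding's inequality gives $\mathbb E\omega\le3d\zeta+C\sqrt{d\log k}$. Therefore

$$
p(a+b)\ge w_k-C\big(\zeta\sqrt{k\log k}+k^{1/4}(\log k)^{3/4}\big).
$$

*Choosing $k$.* Take $k=\min\{n,\lceil\zeta^{-2}\log(e/\zeta)\rceil\}$, with $k=n$ if $\zeta=0$. If $k<n$, then $w_n-w_k\le e^{-2k\zeta^2}/(2\zeta^2)\le1$ by Lemma A.3(a). In all cases $k\le2\nu\log(e\nu)$ and $\zeta\le\nu^{-1/2}$. Substituting proves the lower bound.

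*Asymptotics.* As $\nu\to\infty$, the central limit theorem gives $w_n\ge\mathbb ES_{\lfloor\nu\rfloor}^+\ge c_\alpha\sqrt\nu$, so both remainders are negligible. For $T=\infty$, let $T\to\infty$ in the lower bound, and use $pV_\infty\le w$ and (2). For $\zeta=0$, we have $r_i\sim\sqrt{\alpha(1-\alpha)/(2\pi i)}$. Summing gives $w_n\sim\sqrt{2\alpha(1-\alpha)n/\pi}$. ∎

**Proof of Proposition 5.6.** Let $x_i$ be the sum of $\ell_t-\alpha$ over the first $i$ revealed rounds, so that the level is $\alpha_0-\gamma x_i$. The level rises by at most $\gamma\alpha$ per step, and only from values below one. It therefore never exceeds $1+\gamma\alpha$, which with (4) gives the lower bound.

Put $c=\alpha_0/\gamma+1-\alpha$. Consider the last index $j\le n$ whose revealed round starts at a nonnegative level. Then $x_j\le c$, and revealed rounds $j+1,\dots,n$ use the fallback set. If there is no such $j$, all $n$ revealed rounds use it. Thus

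$$
x_n\le\max\Big\{\sum_{i\le n}(m_{(i)}-\alpha),\ c+\max_{1\le j\le n}\sum_{j<i\le n}(m_{(i)}-\alpha)\Big\}.
$$

If $c\le0$, the right side at $n=n_T$ is $K_T$ for the constant barrier $-c$. Its mean is at most $(w+c)^+$ by Lemmas A.1 and A.3(d).

If $c>0$, the right side is at most $c+K_T$ for the zero barrier. For that barrier, Lemma A.1 gives $\mathbb EK_T\le\mathbb Ew_{n_T}\le w$ and $\mathbb P(K_T>x)\le\mathbb P(M_\infty>x)$. Parts (a) and (b) of Lemma A.3 give the remaining claims. ∎

**Proof of Proposition 5.7.** Let $\lambda>2$ be a constant to be chosen. Put $k=\lceil(\lambda\zeta)^{-2}\rceil$ and $T=\lfloor k/(2p)\rfloor+1$. On the binary panel with i.i.d. Bernoulli$(x)$ variables $m_t$, where $x\le\beta$,

$$
\frac{e_T}{T}=\frac{1-x}{T}\sum_{t\le T}\mathbb P_x(y_0\notin C_t)-(\alpha-x).
$$

Define

$$
g(x)=\frac{1-x}{T}\sum_{t\le T}\mathbb P_x(y_0\notin C_t,\ n_{t-1}\le k).
$$

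Each event here depends only on the seed, the reveals and the first $k$ revealed values. So $g(x)$ is the mean of a fixed nonnegative function of $k+1$ i.i.d. Bernoulli$(x)$ variables.

Suppose $a+b\le\zeta T$. Chebyshev's inequality gives $\mathbb P(n_{t-1}>k)\le2/k$, which is at most $\zeta$ for small $\zeta$. Hence $|g(x)-(\alpha-x)|\le2\zeta$ on $[0,\beta]$. Put

$$
x'=\beta-\lambda\zeta,\qquad\rho=\sqrt{\beta x'}+\sqrt{(1-\beta)(1-x')},\qquad\bar x=\sqrt{\beta x'}/\rho .
$$

The geometric mean of the Bernoulli$(\beta)$ and Bernoulli$(x')$ mass functions is $\rho$ times that of Bernoulli$(\bar x)$. Cauchy–Schwarz therefore gives

$$
\rho^{k+1}g(\bar x)\le\sqrt{g(\beta)g(x')}\le\zeta\sqrt{3(\lambda+3)} .
$$

As $\zeta\to0$, we have $\rho^{k+1}\to c_0:=e^{-1/(8\alpha(1-\alpha))}$ and $(\alpha-\bar x)/\zeta\to1+\lambda/2$. Choose $\lambda$ with $c_0(\lambda/2-1)>\sqrt{3(\lambda+3)}$. The last display then fails for all small $\zeta$, uniformly in $p$. So $a+b>\zeta T\ge1/(2\lambda^2p\zeta)$. ∎

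### A.4 Delayed feedback

**Proof of Theorem 5.8.** *Upper bound.* Set $K_0=0$ and $J_t=0$ for $t\le0$. For $t\ge1$, define

$$
u_t=(\alpha-K_{t-1}-J_{t-D})^+,\qquad K_t=(K_{t-1}+J_{t-D}-\alpha)^+,\qquad J_t=(1-u_t)\frac{R_tm_t}{p}.
$$

Issue $\varnothing$ with probability $u_t\in[0,\alpha]$ and the fallback set otherwise. This uses only feedback that has arrived. We have $\mathbb E\ell_t=\mathbb E[u_t+J_t]$ and $K_t-K_{t-1}=J_{t-D}+u_t-\alpha$. Therefore

$$
0\le e_T=\mathbb EK_T+\sum_{T-D<t\le T}\mathbb EJ_t\le\mathbb EK_T+\beta D .
$$

Since $J_t\le z_t/p$, the variable $K_T$ is at most the largest of the sums $\sum_{s<t\le T-D}(z_t/p-\alpha)$ over $s\ge0$, the empty sum included. On the reference panel these increments have mean $-\zeta$ and variance at most $\beta/p$. Lemma A.1 and Kingman's bound give $\mathbb EK_T\le\beta/(2p\zeta)$.

For the lower bound, suppose $-a\le e_T\le b$ for all $T$ on all panels.

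*The delay term.* No feedback arrives during the first $D$ rounds. So $Q=\sum_{t\le D}\mathbb P(y_0\in C_t)$ is the same on all binary panels. The panel $m_t\equiv0$ gives $(1-\alpha)D-Q\ge-a$. The reference panel gives $(1-\alpha)D-(1-\beta)Q\le b$. Eliminating $Q$ yields $a+b\ge\beta(1-\alpha)D$.

*The margin term.* Fix $k\ge1$ and put $T=\lfloor k/(2p)\rfloor+1$. Use the panel (5) with $c_t\equiv1$. Let $U=\sum_{i\le k}(\xi_i-\beta)$, and let $A=\{U\le2k\zeta\}$, a decreasing event. Apply Lemma A.2 on $A$ and finitization on $A^c$ to obtain

$$
b\ge-a+\sum_{t\le T}\mathbb E[m_t-\alpha;A^c].
$$

By symmetry in $\xi_1,\dots,\xi_k$, the $t$-th summand equals

$$
\mathbb P(n_{t-1}<k)\,\mathbb E[U/k;A^c]-\zeta\,\mathbb P(A^c).
$$

Markov's inequality gives $\mathbb P(n_{t-1}<k)\ge1/2$. Since $T\ge k/(2p)$,

$$
4p(a+b)\ge\mathbb E(U-2k\zeta)^+.\tag{7}
$$

If $\beta\le32\zeta$, take $k=\lfloor1/(4\alpha)\rfloor\ge1/(8\alpha)$. Then $k(\beta+2\zeta)\le1/2$, so $(U-2k\zeta)^+\ge\frac12\sum_{i\le k}\xi_i$. The right side of (7) is at least $\beta/(16\alpha)\ge\beta/(528\zeta)$.

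If $\beta>32\zeta$, put $\sigma^2=\beta(1-\beta)>24\zeta$ and take $k=\lfloor\sigma^2/(256\zeta^2)\rfloor$. Then

$$
v:=\mathbb EU^2=k\sigma^2\ge\frac{\sigma^4}{512\zeta^2}>1,\qquad \mathbb EU^4\le3v^2+v\le4v^2 .
$$

Hölder's inequality gives $\mathbb EU^+=\frac12\mathbb E|U|\ge\sqrt v/4$, while $2k\zeta\le\sqrt v/8$. The right side of (7) is at least $\sqrt v/8\ge\beta/(242\zeta)$.

In both cases $a+b\ge\beta/(2112\,p\zeta)$. Averaging this with the bound for the delay term completes the proof. ∎
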